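# Fixed Points of $c$-Rectified Flow: Optimality for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu's theorem identifies the fixed points of $c$-rectified flow with optimal couplings. It needs an additional hypothesis, and the known corrections assume that the interpolated laws have full support. For a target with disconnected support, even the optimal coupling violates this assumption. We remove it for the quadratic cost. Let the source have a positive density on a convex set, and let the target be arbitrary, both with finite second moments. Then a coupling is optimal if and only if it is a fixed point whose gradient velocity is locally Lipschitz at interior times and locally square integrable up to time zero. The exponent two and the convexity of the source are sharp, and the statement fails for every other smooth cost with positive definite Hessian. We also obtain a convergence theorem and a certificate of optimality that is uniform over bounded targets. For general costs, we show that a continuous velocity and full support at a single time suffice.

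## 1 Introduction

Given distributions $\pi_0,\pi_1$ on $\mathbb R^d$ and a convex cost $c$, the optimal transport problem is
$$\inf\ \mathbb E[c(X_1-X_0)]\quad\text{s.t.}\quad \mathrm{Law}(X_0)=\pi_0,\quad \mathrm{Law}(X_1)=\pi_1. \tag{1}$$
The $c$-rectified flow of Liu [Liu22] approaches (1) by repeated regression. For a coupling, write $V=X_1-X_0$, $X_t=X_0+tV$ and $\mu_t=\mathrm{Law}(X_t)$. One minimizes
$$L_{X,c}(f)=\int_0^1\mathbb E\big[c(V)-V\cdot\nabla f_t(X_t)+c^*(\nabla f_t(X_t))\big]\,dt \tag{2}$$
over potentials $f$, solves $\dot Z_t=\nabla c^*(\nabla f_t(Z_t))$, and takes $(Z_0,Z_1)$ as the next coupling. The main theorem of [Liu22, Theorem 5.6] asserts that, when the minimizer belongs to $C^{2,1}(\mathbb R^d\times[0,1])$,
$$\text{fixed point}\iff\text{zero loss}\iff\text{optimal coupling}. \tag{3}$$

Hertrich, Chambolle and Delon [HCD25] showed that zero loss does not imply optimality in general. Their counterexamples have disconnected interpolated supports, which they identify as an obstacle to using the method on clustered data. The implication has since been proved in the following settings.

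- [HCD25]: quadratic cost, $f\in C^{2,1}(\mathbb R^d\times[0,1])$, and $\operatorname{supp}\mu_t=\mathbb R^d$. The authors conjecture that less smoothness suffices.
- [ZHYL26, Theorem 3.2]: costs $|x|^p$, $f\in C^2((0,1)\times\mathbb R^d)$, and $\operatorname{supp}\mu_t=\mathbb R^d$ for every $t\in(0,1)$.
- [CH26, Theorem 16]: quadratic cost, velocities in the closure of gradients, a monotone coupling of bounded densities, and some $\mu_t$, $0<t<1$, with a density whose reciprocal is locally integrable.

Each statement rules out empty regions in the interpolation, which we call *vacuum*. But optimal couplings create vacuum. For the quadratic cost, $X_1$ is a Lipschitz function of $X_t$ when $0<t<1$. So if the target has disconnected support, then so does each of these $\mu_t$.

**This work.** For the quadratic cost, we prove (3) with no condition on the interpolated laws or on the support of the target. The source may be any law with a positive density on a convex set, for example a Gaussian. The potential need only be *admissible*: $\nabla f$ satisfies the Cauchy–Lipschitz condition at interior times and is locally square integrable up to $t=0$. This is weaker than the smoothness assumed in [Liu22]. Every optimal coupling has such a potential, so Theorem 4.1 is an exact characterization of optimality.

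The theorem is sharp in three respects when $d\ge2$:

1. It fails if square integrability is replaced by $L^p$ integrability for any $p<2$.
2. It fails for every absolutely continuous source with nonconvex support.
3. It fails for every smooth nonquadratic cost with positive definite Hessian, within the class $c,c^*\in C^1$ of [Liu22].

We also show that the iterates converge to the optimal coupling if the admissibility bounds hold uniformly along a subsequence. Convergence under compactness assumptions is also studied in [WXLZ26]; we do not claim to contain those results. For all costs with $c,c^*\in C^1$, Theorem 4.6 reduces the hypotheses of [HCD25, ZHYL26] to continuity of $\nabla f$ and full support at one time.

**Main idea.** Along a straight trajectory, the Jacobian of the flow is a polynomial in time. Together with the energy bound, this shows that the vacuum has local volume $O(t)$. So little vacuum cannot conceal a curl in the initial velocity at finite energy. The rate at which vacuum is created is nonnegative, which makes the potential of the transport map subharmonic. A contact set argument then gives convexity.

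**Notation.** Couplings are identified with their laws. $B_R$ is the closed ball of radius $R$ about the origin, $\operatorname{vol}$ is Lebesgue measure, and $c^*$ is the convex conjugate. A *potential* is a Borel function $f$ on $(0,1)\times\mathbb R^d$ with each $f_t\in C^1(\mathbb R^d)$. Except in Theorem 4.6 and Proposition 4.9, $c=\frac12|\cdot|^2$ and all marginals have finite second moments. We then write $v_t=\nabla f_t$ and
$$L_X(f)=\tfrac12\int_0^1\mathbb E|V-v_t(X_t)|^2dt,\qquad \operatorname{gap}(X)=\tfrac12\mathbb E|V|^2-\tfrac12W_2^2(\pi_0,\pi_1).$$

**Outline.** Section 2 recalls background, and Section 3 defines admissible potentials. Section 4 contains the results, and Section 5 proves the key lemma behind them. The counterexamples are verified in the Appendix.

## 2 Background of Optimal Transport

**Static formulation.** If $\pi_0$ is absolutely continuous, the quadratic optimal coupling is unique. It is characterized by $X_1\in\partial\Psi(X_0)$ a.s. for some proper lower semicontinuous convex function $\Psi$, called a Brenier potential [Bre91]. If $\pi_1$ is supported in $B_M$, then $\Psi$ can be chosen $M$-Lipschitz on $\mathbb R^d$.

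For a continuous cost bounded below, a coupling of finite cost is optimal if and only if its support is $c$-cyclically monotone [Vil09, Theorem 5.10]. In the quadratic case this implies $(x-x')\cdot(y-y')\ge0$ for any two points $(x,y),(x',y')$ of the support.

**Dynamic formulation.** For a proper lower semicontinuous convex $\Psi$, the Hopf–Lax formula defines
$$f^\Psi_t(y)=\min_x\Big\{\Psi(x)-\frac{|x|^2}2+\frac{|y-x|^2}{2t}\Big\},\qquad 0<t<1 .$$
We need the following classical properties.

**Lemma 2.1.**

i) $f^\Psi$ is $C^1$ and solves $\partial_tf+\frac12|\nabla f|^2=0$. If $q\in\partial\Psi(x)$ and $y=(1-t)x+tq$, then
$$\nabla f_t^\Psi(y)=q-x,\qquad f_t^\Psi(y)=\Psi(x)-\tfrac12|x|^2+\tfrac t2|q-x|^2 .$$

ii) $\nabla f_t^\Psi$ is $\frac1{t(1-t)}$-Lipschitz, and $|\nabla f_t^\Psi(y)|\le|q'-y|/(1-t)$ for every $q'\in\partial\Psi(y)$.

iii) Along any segment $x_t=(1-t)x_0+tx_1$,
$$\tfrac12\int_0^1|x_1-x_0-\nabla f^\Psi_t(x_t)|^2dt\le\Psi(x_0)+\Psi^*(x_1)-x_0\cdot x_1 .$$

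*Proof.* i) The function being minimized is strongly convex. Its minimizer depends continuously on $(t,y)$ and is characterized by $y\in(1-t)x+t\partial\Psi(x)$. The envelope theorem gives the derivatives.

ii) For two triples $(x,q,y)$ as in i), monotonicity of $\partial\Psi$ gives $\delta x\cdot\delta q\ge0$. Hence
$$|\delta q-\delta x|^2\le|\delta x|^2+|\delta q|^2\le|\delta y|^2/\min(t,1-t)^2 .$$
With $w=q-x$, the inequality $(q-q')\cdot(x-y)\ge0$ reads $(1-t)|w|^2\le(q'-y)\cdot w$.

iii) Put $w=x_1-x_0$. By i), the left side restricted to $[s,t]$ equals $\frac{t-s}2|w|^2+f^\Psi_s(x_s)-f^\Psi_t(x_t)$. The definition of $f^\Psi$ and convexity of $|\cdot|^2$ give
$$f^\Psi_s(x_s)\le\Psi(x_0)-\tfrac12|x_0|^2+\tfrac s2|w|^2,\qquad f^\Psi_t(x_t)+\tfrac{1-t}2|w|^2\ge\tfrac12|x_1|^2-\Psi^*(x_1).$$
Substitute these bounds and let $s\to0$, $t\to1$. ∎

## 3 $c$-Rectified Flow with Admissible Potentials

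Our assumption on the source is:

**(S)** $\pi_0$ has a density that is positive almost everywhere on an open convex set $\Omega\subseteq\mathbb R^d$ and zero outside it.

The density need not be continuous, bounded, or bounded away from zero.

**Definition 3.1.** A potential $f$ is *admissible* if the following hold.

**(A1)** For each $R$ there is $\Lambda_R\in L^1_{\rm loc}((0,1))$ such that $v_t$ is $\Lambda_R(t)$-Lipschitz on $B_R$ for a.e. $t$.

**(A2)** $\int_0^{1/2}\int_K|v_t(x)|^2\,dx\,dt<\infty$ for each compact $K\subset\Omega$.

A family is *uniformly admissible* if its members share the functions $\Lambda_R$ and, for each $K$, a bound in (A2).

Admissible potentials form a vector space containing $C^{2,1}(\mathbb R^d\times[0,1])$. The constants $\Lambda_R(t)$ may blow up arbitrarily fast at both endpoints.

**Definition 3.2.** A coupling is *rectifiable* if $L_X$ attains its minimum $\ell_X^*$ over admissible potentials. Given a minimizer $f$, its $c$-rectified flow is the process $Z$ with absolutely continuous paths such that $\dot Z_t=v_t(Z_t)$ and $\mathrm{Law}(Z_t)=\mu_t$. We write $(Z_0,Z_1)=c\text{-}\mathsf{Rectify}((X_0,X_1))$.

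This agrees with [Liu22] whenever the minimizer there is admissible and its initial value problem is uniquely solvable. The next lemma is the descent property of [Liu22], combined with the superposition principle as in [CH26].

**Lemma 3.3.** For a rectifiable coupling, $Z$ exists, is unique in law, and satisfies
$$\tfrac12\mathbb E|Z_1-Z_0|^2+\ell_X^*\le\tfrac12\mathbb E|X_1-X_0|^2. \tag{4}$$

*Proof.* Since $L_X(f)\le L_X(0)$, we have $v\in L^2(\mu_tdt)$. Minimality gives
$$\int_0^1\mathbb E[(V-v_t(X_t))\cdot\nabla g_t(X_t)]\,dt=0$$
for $g=f$ and for every $g\in C_c^\infty((0,1)\times\mathbb R^d)$. The latter choices show that $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$. By the superposition principle [AGS08, Theorem 8.2.1], a weakly continuous solution with $v\in L^2(\mu_tdt)$ is the family of marginals of a random integral curve of $v$. Thus $Z$ exists.

By (A1) and Grönwall's inequality, an integral curve is determined by its value at $t=1/2$, so the law of $Z$ is unique. It does not depend on the minimizer, since all minimizers have the same gradient $\mu_tdt$-a.e.

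Finally, $g=f$ gives $\frac12\mathbb E|V|^2=\ell_X^*+\frac12\int_0^1\mathbb E|\dot Z_t|^2dt$. Jensen's inequality yields (4). ∎

## 4 Fixed Points of $c$-Rectify and Optimality

Section 4.1 states the main theorem, and Section 4.2 draws its consequences for the iteration. Section 4.3 treats general costs. Section 4.4 shows that the hypotheses are sharp.

### 4.1 Fixed Points Are Optimal for Every Target

**Theorem 4.1.** Assume (S), and let $\pi_1$ be arbitrary. For every coupling $(X_0,X_1)$ of $\pi_0$ and $\pi_1$, the following are equivalent:

i) It is rectifiable and is a fixed point of $c\text{-}\mathsf{Rectify}$.

ii) $L_X(f)=0$ for some admissible potential $f$.

iii) It is the optimal coupling.

The main content is the following lemma, which is proved in Section 5.

**Lemma 4.2.** Assume (S). If $f$ is admissible and $L_X(f)=0$, then $X_1=\nabla\Psi(X_0)$ a.s. for a convex function $\Psi$ on $\Omega$.

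*Proof of Theorem 4.1.* i) → ii). At a fixed point, (4) forces $\ell^*_X=0$.

ii) → i). The potential $f$ is a minimizer, and the process $X$ itself satisfies Definition 3.2.

ii) → iii). Apply Lemma 4.2 and Brenier's characterization.

iii) → ii). Let $\Psi$ be a Brenier potential. Its domain is convex and has full measure in $\Omega$, so it contains $\Omega$. Hence $\partial\Psi$ is nonempty and locally bounded on $\Omega$. By Lemma 2.1, $f^\Psi$ is admissible and has zero loss. ∎

### 4.2 Convergence and a Certificate of Optimality

**Theorem 4.3.** Assume (S). Let $(X_0^k,X_1^k)$ be couplings of $\pi_0$ and $\pi_1^k$, where $\pi_1^k\to\pi_1$ in $W_2$. Suppose that $L_{X^k}(f^k)\to0$ for a uniformly admissible sequence $f^k$. Then the couplings converge in $W_2$ to the optimal coupling of $\pi_0$ and $\pi_1$.

*Proof.* The laws $\gamma_k$ of $(X_0^k,V^k)$ are relatively compact in $W_2$. Pass to a subsequence with limit $\gamma$. By Theorem 4.1 and uniqueness of the optimal coupling, it suffices to find an admissible potential with zero loss for $\gamma$.

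Let $(x,w)\in\operatorname{supp}\gamma$. Every neighborhood of this point has $\gamma_k$-mass bounded below for large $k$. By Markov's inequality, there are $(x_k,w_k)\to(x,w)$ with $\int_0^1|v_t^k(x_k+tw_k)-w_k|^2dt\to0$. For $R>|x|+|w|$ and large $k$, it follows that
$$|v_t^k(y)-w|\le\Lambda_R(t)|y-x-tw|+r_k(t),\qquad y\in B_R, \tag{5}$$
where $r_k\to0$ in $L^1_{\rm loc}((0,1))$.

Using (5) for one fixed $(x,w)$, we see that $v^k$ is uniformly integrable on compact subsets of $(0,1)\times\mathbb R^d$. By the theorems of Dunford–Pettis and Mazur, there are convex combinations $\tilde v^n$ of $\{v^k:k\ge n\}$ that converge in $L^1_{\rm loc}$. Along a subsequence, $\tilde v^n_t$ converges in $L^1_{\rm loc}(\mathbb R^d)$ for a.e. $t$. The convergence is locally uniform by (A1).

The limit is therefore a continuous gradient $v_t=\nabla f_t$; we set $f_t=0$ at the exceptional times. It satisfies (A1), and it satisfies (A2) by Fatou's lemma. For any $(x,w)\in\operatorname{supp}\gamma$, taking $y=x+tw$ in (5) gives $v_t(x+tw)=w$ for a.e. $t$. So the loss vanishes. ∎

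**Corollary 4.4.** Assume (S). Let $(Z_0^{k+1},Z_1^{k+1})=c\text{-}\mathsf{Rectify}((Z_0^k,Z_1^k))$, with each iterate rectifiable. If some subsequence of the minimizers is uniformly admissible, then $\operatorname{gap}(Z^k)\downarrow0$, and the whole sequence converges in $W_2$ to the optimal coupling.

*Proof.* By (4), the gap is nonincreasing and the minimal losses are summable. Theorem 4.3 shows that the gap tends to zero along the subsequence, and hence along the whole sequence. Every $W_2$ limit point is then the optimal coupling. ∎

A small loss does not in general imply a small gap [HCD25]. It does so within an explicit class of potentials. For $M\ge1$, let $\ell_M(X)$ be the infimum of $L_X(f)$ over potentials with
$$|\nabla f_t(x)|\le\frac{M(1+|x|)}{1-t},\qquad \operatorname{Lip}(\nabla f_t)\le\frac M{t(1-t)}. \tag{6}$$

**Corollary 4.5.** Assume (S). There is a nondecreasing function $\omega$, depending only on $\pi_0$ and $M$, with $\omega(0+)=0$ and
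$$\ell_M(X)\le\operatorname{gap}(X)\le\omega(\ell_M(X))$$
for every coupling with $X_0\sim\pi_0$ and $|X_1|\le M$ a.s.

*Proof.* Take an $M$-Lipschitz Brenier potential $\Psi$. By Lemma 2.1, $f^\Psi$ satisfies (6), and
$$L_X(f^\Psi)\le\mathbb E[\Psi(X_0)+\Psi^*(X_1)-X_0\cdot X_1]=\operatorname{gap}(X).$$
Let $\omega(\varepsilon)$ be the supremum of the gap over the stated couplings with $\ell_M\le\varepsilon$. The class (6) is uniformly admissible, laws on $B_M$ form a $W_2$-compact set, and the gap is $W_2$-continuous. Hence $\omega(0+)>0$ would contradict Theorem 4.3. ∎

### 4.3 General Costs

For general costs, convexity of the source is not enough (Proposition 4.9). Full support at one time is enough, and second derivatives of $f$ are unnecessary.

**Theorem 4.6.** Let $c$ be convex with $c,c^*\in C^1(\mathbb R^d)$, and let $(X_0,X_1)$ have finite cost. Suppose that $\operatorname{supp}\mu_{t_0}=\mathbb R^d$ for one $t_0\in[0,1]$, and put $I=(0,1)\cup\{t_0\}$. If $L_{X,c}(f)=0$ and $\nabla f$ is continuous on $I\times\mathbb R^d$, then $(X_0,X_1)$ is $c$-optimal.

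In particular, the theorem of [Liu22] holds as stated for couplings of finite cost whenever either marginal has full support.

*Proof.* Put $v=\nabla c^*(\nabla f)$ and
$$\Gamma=\{(x,w):v_t(x+tw)=w\text{ for all }t\in I\}.$$
This set is closed. It contains the support of $(X_0,V)$, by the equality case of the Fenchel–Young inequality.

*The lines fill space-time.* The union of the corresponding lines is
$$U=\{(t,y)\in I\times\mathbb R^d:(y-tv_t(y),v_t(y))\in\Gamma\}.$$
It is closed in $I\times\mathbb R^d$, so it contains $\{t_0\}\times\mathbb R^d$. The map $(t,y)\mapsto(t,y+(t-t_0)v_{t_0}(y))$ is therefore continuous and injective on $(0,1)\times\mathbb R^d$, with image $U\cap((0,1)\times\mathbb R^d)$. This image is open by invariance of domain. By connectedness, it is all of $(0,1)\times\mathbb R^d$.

*A Hamilton–Jacobi equation.* Fix an interior point $(t_1,y_1)$, and let $M$ bound $|\nabla f|$ on $[t_1/2,t_1]\times(y_1+B_1)$. For $s\in[t_1/2,t_1)$ and $(t,y)$ near $(t_1,y_1)$, set
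$$F(t,y)=\min_{x\in y_1+B_1}\Big\{f_s(x)+(t-s)\,c\Big(\frac{y-x}{t-s}\Big)\Big\}.$$
Let $x$ be a minimizer and $w=(y-x)/(t-s)$. Comparison with $x=y$ gives $c(w)\le c(0)+M|w|$. Since $c^*$ is finite, $c$ is superlinear, so $w$ is bounded independently of $s$.

For $s$ close to $t_1$, the minimizer is thus interior, and $w=v_s(x)$. As $(s,x)\in U$, we get $w=v_t(y)$. In particular the minimizer is unique, and the envelope theorem gives
$$dF=\nabla f_t\cdot dy-c^*(\nabla f_t)\,dt .$$
The continuous one-form on the right is locally exact, so it has a $C^1$ primitive on $(0,1)\times\mathbb R^d$. We again call it $F$.

*Optimality.* Integrating the Fenchel–Young inequality along a segment gives
$$F(t,y)-F(s,x)\le(t-s)\,c\Big(\frac{y-x}{t-s}\Big),\qquad 0<s<t<1,$$
with equality along the lines of $\Gamma$. Sum over finitely many such lines, permute their positions at time $t$, and let $s\to0$, $t\to1$. This shows that the support of $(X_0,X_1)$ is $c$-cyclically monotone. ∎

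### 4.4 Sharpness of the Hypotheses

Let $d\ge2$. Proofs are in the Appendix. The two couplings in the first example are variants of those in [HCD25]. They lie exactly at the boundary of admissibility.

**Example 4.7.** Let $X_0\sim\mathcal N(0,I)$. Neither of the following couplings is optimal.

i) $X_1=X_0+\operatorname{sgn}(X_0\cdot e_1)(e_1+e_2)$. It has zero loss for a potential that satisfies (A1), and satisfies (A2) with every exponent $p<2$ in place of $2$.

ii) $X_1=-X_0/2$. It has zero loss for a potential that satisfies (A2) and has $\operatorname{Lip}(v_t)=|t-2/3|^{-1}$.

**Proposition 4.8.** Let $\pi_0$ be absolutely continuous with nonconvex support. Then there is a non-optimal coupling of $\pi_0$ with a bounded target that has zero loss for a potential satisfying (A1), with $\nabla f$ locally bounded up to $t=0$.

Thus, among sources equivalent to Lebesgue measure on their support, (S) is necessary and sufficient for Theorem 4.1. Connectedness does not suffice.

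**Proposition 4.9.** Let $c$ be convex with $c,c^*\in C^1(\mathbb R^d)$. Suppose that $c$ is smooth near a point $w_0$ with $\nabla^2c(w_0)\succ0$ and $\nabla^3c(w_0)\ne0$. Then there is a coupling that is not $c$-optimal, whose source is uniform on a convex body, and for which $L_{X,c}(f)=0$ with $f\in C_c^\infty(\mathbb R^{1+d})$.

This covers $|x|^p$ for every $p\in(1,\infty)\setminus\{2\}$. On the other hand, Theorem 4.1 extends to every strictly convex quadratic polynomial by a linear change of variables.

## 5 Straight Gradient Flows and Convex Potentials

This section proves Lemma 4.2. Throughout, (S) holds, $f$ is admissible, and $L_X(f)=0$.

### 5.1 The Transport Map and Its Jacobian

**Lemma 5.1.** There are a Borel set $\Omega'\subset\Omega$ of full measure and Borel maps $u:\Omega'\to\mathbb R^d$, $A:\Omega'\to\mathbb R^{d\times d}$ with the following properties. Write $T_t(x)=x+tu(x)$ and $J_t(x)=\det(I+tA(x))$.

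i) $V=u(X_0)$ a.s., and $v_t(T_t(x))=u(x)$ for a.e. $(t,x)$.

ii) $\Omega'$ has a countable Borel partition such that, on each piece, $u$ and $A$ agree with a Lipschitz map of $\mathbb R^d$ and its derivative.

iii) For every $t\in[0,1)$, $T_t$ is injective and $J_t>0$ on $\Omega'$.

*Proof.* Let $\Gamma$ be the support of $(X_0,V)$, and let $\Gamma_R=\Gamma\cap\{|x|+|w|\le R\}$. Every $(x,w)\in\Gamma$ satisfies $v_t(x+tw)=w$ for a.e. $t$. Indeed, this holds on a dense subset of $\Gamma$, and it passes to limits of sequences because $v_t$ is continuous.

Fix $t\in(0,1)$, and choose an interval containing $t$, of length $h>0$, on which $\Lambda_R$ has integral at most $1/2$. For two points of $\Gamma_R$ and a.e. $s$ in this interval,
$$|\delta w|\le\Lambda_R(s)\big(|\delta x+t\,\delta w|+h|\delta w|\big).$$
Integrating in $s$ gives $h|\delta w|\le|\delta x+t\,\delta w|$. Therefore
$$|\delta x|+|\delta w|\le C_{R,t}\,|\delta x+t\,\delta w|\qquad\text{on }\Gamma_R . \tag{7}$$

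Taking $t=1/2$, we can write $\Gamma_R=\{(S(y),W(y)):y\in K\}$, with $K$ compact and $S,W$ Lipschitz on $\mathbb R^d$. The set where $S$ is not differentiable or has singular derivative has a null image under $S$. The rest of $K$ is covered by countably many subsets of $K$ on which $S$ is bi-Lipschitz [Fed69, 3.2.2–3.2.3]. We may replace these subsets by their closures.

Letting $R$ run through the integers, we obtain compact sets $F_j$ and Lipschitz maps $u_j$ of $\mathbb R^d$ whose graphs over $F_j$ lie in $\Gamma$. These graphs cover $\Gamma$, apart from points whose first coordinate lies in a null set. By (S), the $F_j$ cover almost all of $\Omega$.

We claim that $u_i=u_j$ a.e. on $F_i\cap F_j$. Otherwise they differ at every point of a compact set $F\subset F_i\cap F_j$ of positive measure. By (7), the sets $(\mathrm{id}+tu_i)(F)$ and $(\mathrm{id}+tu_j)(F)$ are disjoint. For small $t$, each has measure at least $(1-Ct)^d\operatorname{vol}(F)$. Both lie in the $Ct$-neighborhood of $F$, whose measure tends to $\operatorname{vol}(F)$. This is a contradiction.

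For $x\in\Omega$, let $j$ be the first index with $x\in F_j$, if there is one. Include $x$ in $\Omega'$ if it is a density point of $F_j$ and $u_j$ is differentiable there. Put $u(x)=u_j(x)$ and $A(x)=\nabla u_j(x)$. Then ii) holds, and i) follows from (S) and the vanishing of the loss.

Injectivity of $T_t$ follows from (7). At a density point, every direction is a limit of directions to other points of $F_j$. So (7) also shows that $I+tA(x)$ is invertible for every $t\in(0,1)$. Since $J_0=1$, we get $J_t>0$. ∎

By ii), iii) and the area formula,
$$\int_E\psi(T_t(x))J_t(x)\,dx=\int_{T_t(E)}\psi(y)\,dy \tag{8}$$
for Borel $E\subset\Omega'$ and nonnegative or integrable Borel $\psi$.

### 5.2 The Volume of the Vacuum

So far $A$ is only a pointwise derivative, and $u$ is not known to be locally integrable. Condition (A2) gives control of the distributional derivatives of $u$.

**Lemma 5.2.** The functions $u$ and $\operatorname{tr}A$ are locally integrable on $\Omega$. In the sense of distributions,
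$$\operatorname{div}u\ge\operatorname{tr}A,\qquad \operatorname{curl}u=0 .$$

*Proof.* Fix an open ball $D$ with closure in $\Omega$. Choose $r\in(0,1/2]$ so that the closed $r$-neighborhood $K$ of $D$ lies in $\Omega$. Define
$$\tau(x)=\frac r{1+|u(x)|},\qquad D_t=\{x\in D\cap\Omega':t\le\tau(x)\},\qquad g(x)=\frac1{\tau(x)^2}\int_0^{\tau(x)}J_t(x)\,dt .$$

*An integrable majorant.* Since $T_t(D_t)\subset K$, Lemma 5.1 i), (8) and (A2) give
$$\int_Dg\le\frac2{r^2}\int_0^{1/2}\!\!\int_{D_t}(1+|u|^2)J_t\,dx\,dt\le\frac2{r^2}\int_0^{1/2}\!\!\int_K(1+|v_t|^2)\,dy\,dt<\infty .$$
For fixed $x$, $J_t$ is a polynomial of degree at most $d$ that is positive on $[0,\tau]$. Equivalence of norms on such polynomials, after rescaling to $[0,1]$, yields
$$\sup_{0\le t\le\tau}\big(J_t+\tau|\partial_tJ_t|\big)\le\frac{C}\tau\int_0^\tau J_t\,dt=C\tau g ,$$
where $C$ depends only on $d$. Since $J_0=1$, we obtain
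$$1/\tau\le Cg,\qquad |J_t-1|\le Ctg,\qquad(1+|u|)J_t\le Cg\qquad(0\le t\le\tau). \tag{9}$$
In particular, $u$ and $\operatorname{tr}A=\partial_tJ_t|_{t=0}$ belong to $L^1(D)$.

*The divergence.* Put $E_t=T_t(D_t)$. For $\zeta\in C_c^\infty(D)$, (8) gives
$$\frac1t\int_{\mathbb R^d\setminus E_t}\zeta=\int_D\frac{\zeta(x)-\zeta(T_t(x))J_t(x)\mathbf 1_{D_t}(x)}t\,dx .$$
By (9), the integrand is bounded by a constant times $g$; outside $D_t$ we use $1/t\le1/\tau$. Dominated convergence gives
$$\lim_{t\downarrow0}\frac1t\int_{\mathbb R^d\setminus E_t}\zeta=-\int_D\big(\nabla\zeta\cdot u+\zeta\operatorname{tr}A\big). \tag{10}$$
The left side is nonnegative when $\zeta\ge0$. Hence $\operatorname{div}u\ge\operatorname{tr}A$ on $D$. Equation (10) also shows that
$$\operatorname{vol}(K'\setminus E_t)=O(t)\qquad\text{for each compact }K'\subset D. \tag{11}$$

*The curl.* Let $\xi=(\partial_j\zeta)e_i-(\partial_i\zeta)e_j$, with support $K'\subset D$. This field is divergence free and $v_t$ is a gradient. So, for a.e. $t$,
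$$0=\int\xi\cdot v_t=\int_{D_t}\xi(T_t(x))\cdot u(x)J_t(x)\,dx+\int_{K'\setminus E_t}\xi\cdot v_t .$$
By (9), the first term on the right tends to $\int\xi\cdot u$ as $t\downarrow0$. By (11) and Cauchy–Schwarz, the second is bounded in absolute value by a constant times
$$\Big(t\int_{K'}|v_t|^2\Big)^{1/2}.$$
The essential lower limit of this expression at $t=0$ is zero, because (A2) holds and $1/t$ is not integrable. Thus $\int\xi\cdot u=0$. ∎

### 5.3 From Subharmonicity to Convexity

A field $u$ has *$L^1$ derivative* $B$ at $x$ if the functions $h\mapsto(u(x+rh)-u(x))/r$ converge in $L^1(B_1)$ to $h\mapsto Bh$ as $r\downarrow0$. We use the following theorem of Alberti, Bianchini and Crippa [ABC14]:

> A locally integrable vector field whose divergence and curl are Radon measures has an $L^1$ derivative almost everywhere.

The statement on an open set follows from the one on $\mathbb R^d$ by multiplying by a cutoff.

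The next lemma uses the Alexandrov–Bakelman–Pucci method in the way it is used to remove singular null sets in [CLN13, DD22].

**Lemma 5.3.** Let $\Psi\in W^{1,1}_{\rm loc}(\Omega)$ satisfy $\Delta\Psi\ge0$ in distributions. Suppose that $\nabla\Psi$ has an $L^1$ derivative $H(x)\succeq0$ at a.e. $x$. Then $\Psi$ agrees a.e. with a convex function.

*Proof.* Take the upper semicontinuous subharmonic representative, with values in $[-\infty,\infty)$. Its ball averages and its radial mollifications $\Psi_\varepsilon$ decrease to it at every point. It suffices to prove midpoint convexity, since the $\Psi_\varepsilon$ are then convex.

Suppose midpoint convexity fails. After a rigid motion and subtraction of an affine function, we have $\Psi(\pm ae_1)<0$ and $\Psi(0)=2\theta>0$. Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Choose a cylinder $Q=\{|s|\le a,\ |z|\le b\}\subset\Omega$ so thin that $\Psi<0$ on its two ends. Put
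$$P(s,z)=\theta(1-s^2/a^2)+N|z|^2,\qquad G=\Psi-P,\qquad G_\varepsilon=\Psi_\varepsilon-P .$$
For large $N$ we have $G<0$ on $\partial Q$. By monotone convergence and compactness, $G_\varepsilon<0$ on $\partial Q$ for small $\varepsilon$, while $G_\varepsilon(0)\ge\theta$.

Let $\delta=\theta/\operatorname{diam}Q$. For each $p\in B_\delta$, the function $G_\varepsilon(x)-p\cdot x$ attains its maximum over $Q$ only at interior points. Let $C_\varepsilon$ be the compact set of all these maximizers. On $C_\varepsilon$, the matrix $-\nabla^2G_\varepsilon$ is positive semidefinite with trace at most $\Delta P$. Hence
$$\operatorname{vol}(B_\delta)\le\int_{C_\varepsilon}\det(-\nabla^2G_\varepsilon)\le|\Delta P|^d\operatorname{vol}(C_\varepsilon).$$
Consequently the points lying in infinitely many $C_{1/n}$ form a set of positive measure. Choose such a point $x$ at which $H(x)\succeq0$ exists and $\Psi(x)$ is finite. Passing to the limit in the contact inequalities gives
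$$G(x+h)+G(x-h)-2G(x)\le0\qquad\text{for all small }h. \tag{12}$$

Put $B=H(x)-\nabla^2P$ and $\mathcal R(h)=G(x+h)-G(x)-\nabla G(x)\cdot h-\frac12h^\top Bh$. The average of $|\nabla\mathcal R|$ over $B_r$ is $o(r)$, and the average of $\mathcal R$ over $B_r$ tends to zero. Poincaré's inequality, summed over dyadic radii, shows that the average of $|\mathcal R|$ over $B_r$ is $o(r^2)$. Thus (12) implies $B\preceq0$. But $B_{11}\ge2\theta/a^2>0$, a contradiction. ∎

*Proof of Lemma 4.2.* By Lemma 5.2 and convexity of $\Omega$, we have $x+u(x)=\nabla\Psi(x)$ for some $\Psi\in W^{1,1}_{\rm loc}(\Omega)$. The distribution $\operatorname{div}u-\operatorname{tr}A$ is nonnegative, so $\operatorname{div}u$ is a Radon measure. By [ABC14], $u$ has an $L^1$ derivative a.e. This derivative equals $A$ at density points of the pieces in Lemma 5.1 ii).

At such a point, $h\mapsto Ah$ is an $L^1$ limit of gradients, so $A$ is symmetric. Since $\det(I+tA)>0$ for all $t\in[0,1)$, its eigenvalues are at least $-1$. Therefore
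$$I+A\succeq0\ \text{ a.e.},\qquad \Delta\Psi\ge\operatorname{tr}(I+A)\ge0 .$$
Lemma 5.3 shows that $\Psi$ is convex, and $X_1=\nabla\Psi(X_0)$ by Lemma 5.1 i). ∎

**Remark: monotone couplings.** Condition (A1) entered this section only through (7). That estimate holds for every coupling with monotone support, including the limit points of reflow with minibatch optimal transport [CH26]. For these couplings, (A2) alone suffices in Lemma 4.2.

## 6 Discussion and Open Questions

1. The modulus in Corollary 4.5 comes from compactness, and we obtain no rate. What is its order for a Gaussian or uniform source?
2. Corollary 4.4 assumes uniform admissibility along a subsequence. Which initial couplings guarantee this? Imposing (6) during training does not settle the question, because a constrained minimizer need not preserve the marginals.
3. For nonquadratic costs, Theorem 4.6 leaves no room for vacuum, and Proposition 4.9 rules out a direct analogue of Theorem 4.1. Which condition relating the cost to the supports characterizes optimal fixed points?

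## A Proofs

**Proof of Example 4.7.** i) Let $\chi$ be smooth with $\chi(s)=\operatorname{sgn}s$ for $|s|\ge1$, and put $f_t(x)=\chi(x_1/t)(x_1+x_2)$. Then (A1) holds. The loss is zero because $|X_t\cdot e_1|>t$ a.s. For compact $K$ we have $\int_K|\nabla f_t|^p\le C(1+t^{1-p})$, which is integrable in $t$ for $p<2$.

For the starting points $\varepsilon e_1$ and $-\varepsilon e_1+e_2$, we have $\delta X_0\cdot\delta X_1=-1+O(\varepsilon)$. So the coupling is not optimal.

ii) Take $f_t(x)=|x|^2/(2t-4/3)$ for $t\ne2/3$. Then $\nabla f_t(X_t)=-\frac32X_0=V$, and the support of the coupling is not monotone. ∎

**Proof of Proposition 4.8.** The closed set $K=\operatorname{supp}\pi_0$ contains two points whose midpoint is outside $K$. Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. After a similarity, $\pm e_1\in K$ and $K$ misses $\{|s|\le r,\ |z|\le r\}$ for some $r\in(0,1)$. Put
$$M=3/r,\qquad C=\{M|z|\le2-s\},\qquad C^\pm=C\cap\{\pm s\ge r\}.$$
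Then $K\cap C\subset C^+\cup C^-$. For $X_0=(s,z)\sim\pi_0$, define
$$X_1=\begin{cases}-e_1,&X_0\in C^+,\\ (0,Mz/|z|),&\text{otherwise.}\end{cases}$$
The support of this coupling contains $(e_1,-e_1)$ and a point $(-e_1,(0,z'))$. For this pair, $\delta X_0\cdot\delta X_1=-2$. Hence the coupling is not optimal.

The trajectories from $C^+$ and $C^-$ lie, respectively, in the following closed subsets of $[0,1]\times\mathbb R^d$:
$$\Sigma^+=\{|z|\le2/M,\ s\ge(1-t)r-t\},\qquad\Sigma^-=\{|z|\ge tM,\ s\le-(1-t)r\}.$$
A common point would require $2r/(1+2r)\le t\le2r^2/9$, which is impossible. Choose a smooth $\chi$ equal to $1$ near $\Sigma^+$ and to $0$ near $\Sigma^-$.

Let $f^0$ and $f^1$ be the Hopf–Lax potentials of $M|z|$ and $\max(M|z|,2-s)$, and set
$$f=f^0+\chi\,(f^1-f^0).$$
By Lemma 2.1 i), $\nabla f^1=V$ along trajectories from $C^+$, and $\nabla f^0=V$ along those from $C^-$. Along trajectories from outside $C$, both identities hold and $f^0=f^1$. Thus $L_X(f)=0$.

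Both convex functions are Lipschitz. By Lemma 2.1, $f^0$, $f^1$ and their gradients are therefore locally bounded up to $t=0$, and both potentials satisfy (A1). The same is then true of $f$. ∎

**Proof of Proposition 4.9.** Put $H=\nabla^2c(w_0)$ and $p_0=\nabla c(w_0)$.

*Choice of directions.* The cubic form $e\mapsto\nabla^3c(w_0)[e,e,e]$ is odd and nonzero, so it is not constant on the connected ellipsoid $\{e^\top He=1\}$. Hence there are a unit vector $e$ and a vector $\xi$ with $e^\top H\xi=0$ and $\nabla^3c(w_0)[e,e,\xi]>0$. Set
$$\eta=H\xi,\qquad G(p)=e^\top\nabla^2c(\nabla c^*(p))\,e .$$
Then $\eta\perp e$ and $\partial_\eta G(p_0)>0$. After shrinking $\xi$, the function $G(p_0+\sigma\eta)$ is smooth and strictly increasing for $\sigma$ near $[0,1]$, and the Hessians involved are positive definite.

Define $\kappa$ by $\kappa(0)=\kappa'(0)=0$ and $\kappa''(\sigma)=G(p_0+\sigma\eta)-\varepsilon$. Fix $\varepsilon>0$ so small that
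$$\kappa(1)=\int_0^1(1-\sigma)\kappa''(\sigma)\,d\sigma>\tfrac12G(p_0). \tag{13}$$

*Construction.* Write $x=se+z$ with $z\perp e$. For small $h>0$ and large $N$, define near the segment $S=[0,he]$
$$\varphi(x)=p_0\cdot x-h^2\kappa(s/h)+\frac sh\,\eta\cdot z+\frac N2|z|^2,\qquad u=\nabla c^*(\nabla\varphi).$$
At $x=\sigma he$ we have $\nabla\varphi=p_0+\sigma\eta-h\kappa'(\sigma)e$. For small $h$, it follows that $\eta\cdot u$ is strictly increasing along $S$, and that $e^\top(\nabla^2c(u)+\nabla^2\varphi)e\ge\varepsilon/2$ on $S$. Given $h$, choose $N$ so large that $\nabla^2c(u)+\nabla^2\varphi\succ0$ on $S$.

For $t\in[0,1]$, the map $T_t=\mathrm{id}+tu$ is then injective on $S$. Its derivative $\nabla^2c(u)^{-1}(\nabla^2c(u)+t\nabla^2\varphi)$ is invertible there. By compactness, $(t,x)\mapsto(t,T_t(x))$ is a diffeomorphism on a neighborhood of $[0,1]\times Q$, where $Q$ is a small closed convex neighborhood of $S$. On its image define
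$$f_t(T_t(x))=\varphi(x)+t\,c(u(x)).$$
Differentiating in $x$ gives $\nabla f_t(T_t(x))=\nabla\varphi(x)=\nabla c(u(x))$. Extend $f$ to a function in $C_c^\infty$, using a cutoff equal to $1$ near the image of $[0,1]\times Q$. With $X_0$ uniform on $Q$ and $X_1=T_1(X_0)$, we have $L_{X,c}(f)=0$.

*Failure of optimality.* Let $x_i=ihe/n$ for $0\le i\le n$. Reassign $x_{i-1}$ to $T_1(x_i)$, and $x_n$ to $T_1(x_0)$. If the coupling were optimal, $c$-cyclical monotonicity and $u(0)=w_0$ would give
$$0\le\sum_{i=1}^n\big[c(u(x_i)+he/n)-c(u(x_i))\big]+c(w_0-he)-c(w_0).$$
As $n\to\infty$, the right side tends to
$$\varphi(he)-\varphi(0)+c(w_0-he)-c(w_0)=h^2\big(\tfrac12G(p_0)-\kappa(1)\big)+O(h^3).$$
This expression does not depend on $N$ or $Q$, and by (13) it is negative for small $h$. ∎
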